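\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=1in,right=1in,top=0.85in,bottom=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rootstep}{\mathrel{\xrightarrow{\epsilon}}}
\newcommand{\rootback}{\mathrel{\xleftarrow{\epsilon}}}
\newcommand{\D}{\Downarrow_A}
\newcommand{\barD}{\mathrel{\overline{\Downarrow_A}}}
\newcommand{\id}{\mathrm{id}_A}
\newcommand{\CT}{\operatorname{CT}_A}
\title{A short proof of Rahnama's counterexample\\to Lemma 64 of Kahrs and Smith}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lemma~64 of Kahrs and Smith, \emph{Non-$\omega$-Overlapping TRSs are UN}, fails for the rule $d(x)\to x$. Rahnama showed this by exhibiting, on the terms $c$, $d(c)$ and $d(d(c))$, a complete targeted proof graph that meets the premise of the lemma and is not universal. This note proves his theorem in full without evaluating the fixed point $\Downarrow_A$ and without a table of extensions. The single equation $c\Downarrow_A d(c)$ both permits the edge of the graph and witnesses its non-universality. Completeness holds because only three edges are available, and the chosen one conflicts with each of the other two. With two rules and four terms, the same argument shows that the lemma stays false if targets that are redexes must contract out of their fibers.
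\end{abstract}

\section{The lemma and its terminology}

Problem~79 of the RTA list~\cite{RTA79} asks whether non-$\omega$-overlapping term rewriting systems have unique normal forms. The solution published by Kahrs and Smith~\cite{KS} passes through their Lemma~64: if the relation $\D$ on a carrier $A$ is a consistency invariant, then each complete targeted proof graph on $A$ is universal. Rahnama~\cite[Theorem~1]{Rahnama} refuted this lemma with a graph that has three nodes and one edge.

The example and the theorem in Section~\ref{sec:proof} are his; the contribution here is a simpler proof. It relies only on the definitions below, which are those of~\cite{KS} in the form used in~\cite{Rahnama}.

\paragraph{Terms and liftings.}
Fix a rewrite system whose function symbols are divided into constructors and destructors, with variables in nodes frozen as constructor constants. A \emph{carrier}, or strongly finite term-coalgebra, is a finite subterm-closed set $A$ of finite terms. Every relation below is a relation on $A$. In particular, $t\rootstep u$ means that $t,u\in A$ and that one rewrite step at the root takes $t$ to $u$.

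Given a relation $E$, consider the pairs of nodes $\bigl(f(a_1,\ldots,a_m),f(b_1,\ldots,b_m)\bigr)$ with $a_i\,E\,b_i$ for all $i$. Those with $f$ a destructor form $\overline E$, and those with $f$ a constructor form $\widehat E$. Both \emph{liftings} therefore preserve the head symbol. A relation that contains its two liftings is \emph{signature-closed}, and $\CT(E)$ is the smallest such relation containing $E$.

\paragraph{The relation $\D$.}
With $\cdot$ for composition from left to right, $\D$ is the least fixed point of
\begin{equation}\label{eq:operator}
 X\ \longmapsto\ X^{-1}\cup\bigl(({\rootstep}\cup\overline X)\cdot X\bigr)
       \cup\id\cup\widehat X\cup X
\end{equation}
\cite[Definitions~38 and~40]{KS}. A fixed point $X$ contains $\id$, so by the second term it contains ${\rootstep}\cup\overline X$. Hence
\begin{equation}\label{eq:basic}
 {\D}\text{ is reflexive, symmetric and signature-closed, and it contains }{\rootstep}.
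\end{equation}
The proof of Theorem~\ref{thm:main} uses nothing else about $\D$.

\paragraph{Consistency invariants.}
A relation is \emph{consistent} if it relates no two distinct variables. It is \emph{constructor-compatible} if any two constructor-headed nodes that it relates lie in its constructor lifting. A consistent signature-closed relation $S$ is a \emph{consistency invariant} if
\begin{equation}\label{eq:fork}
 {\rootback}\cdot\overline E\cdot{\rootstep}\ \subseteq\ \CT(E)
\end{equation}
for all constructor-compatible equivalences $E\subseteq S$~\cite[Definitions~27 and~30]{KS}.

\paragraph{Graphs.}
Let $\rho\subseteq A^2$ be a set of edges and $E_\rho$ the equivalence it generates. An edge $t\mapsto u$ makes $u$ a \emph{parent} of $t$. The set $\rho$ is a \emph{proof graph} if no node has two parents, there is no directed cycle (in particular no loop), and
\begin{equation}\label{eq:graph}
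 E_\rho\subseteq{\D},\qquad
 \rho\ \subseteq\ {\rootstep}\cup{\barD}\cup\widehat{E_\rho}.
\end{equation}
A proof graph is \emph{complete} if it is maximal under inclusion among proof graphs, and \emph{universal} if $E_\rho={\D}$~\cite[Definitions~46, 49, 51, 54 and~63]{KS}.

\paragraph{Fibers and targets.}
The \emph{fibers} are the classes of the equivalence $({\barD})^*$, where the star denotes reflexive-transitive closure. A \emph{target map} $q$ sends all nodes of a fiber to one member of that fiber, its \emph{target}. If some member of the fiber is the source of a step $\rootstep$, the target must be such a member. A proof graph $\rho$ is \emph{targeted} for $q$ under the following two conditions~\cite[Definitions~57--59]{KS}.
\begin{enumerate}
\item[(T1)] Each node $t$ that has a parent reaches $q(t)$ along zero or more edges of $\rho\cap{\barD}$.
\item[(T2)] No target has a parent in its own fiber.
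\end{enumerate}

\section{The three-edge argument}\label{sec:proof}

Rahnama's example has a constructor constant $c$, a unary destructor $d$ and the single rule $d(x)\to x$. Its carrier $A$ consists of $t_0=c$, $t_1=d(c)$ and $t_2=d(d(c))$, so the root contractions are $t_2\rootstep t_1\rootstep t_0$. The graph and the targets are
\begin{equation}\label{eq:example}
 \rho=\{t_1\mapsto t_2\},\qquad q(t_0)=t_0,\qquad q(t_1)=q(t_2)=t_2.
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth, every node/.style={font=\small}]
\node (t0) at (0,0) {$t_0$};
\node (t1) at (4,0) {$t_1$};
\node (t2) at (8,0) {$t_2$};
\draw[->] (t1) to node[below] {second parent} (t0);
\draw[->,very thick,bend left=18] (t1) to node[above] {$\rho$} (t2);
\draw[->,bend left=18] (t2) to node[below] {cycle} (t1);
\end{tikzpicture}
\caption{The three edges available to proof graphs on $A$. Each thin edge is labeled with what it would create if added to $\rho$.}
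\label{fig:edges}
\end{figure}

\begin{theorem}[Rahnama]\label{thm:main}
For this rule and carrier, $\D$ is a consistency invariant, and the graph $\rho$ of~\eqref{eq:example} is a proof graph that is targeted for $q$, complete and not universal. Consequently, Lemma~64 of~\cite{KS} is false.
\end{theorem}

\begin{proof}
\textit{The premise.}
The relation $\D$ is signature-closed by~\eqref{eq:basic}, and consistent because $A$ has no variables. A path on the left of~\eqref{eq:fork} reads $u\rootback d(u)\mathrel{\overline E}d(v)\rootstep v$, so $(u,v)\in E\subseteq\CT(E)$.

\smallskip\noindent\textit{One equation.}
By~\eqref{eq:basic}, the step $t_1\rootstep t_0$ gives $t_0\D t_1$. Applying $d$ to both sides gives $t_1\barD t_2$, which is the edge of $\rho$. As $E_\rho$ consists of this pair, its converse and $\id$, it lies in $\D$ by~\eqref{eq:basic}. Thus $\rho$ is a proof graph. It is not universal, since $t_0\D t_1$ and no edge touches $t_0$.

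The pair $t_1\barD t_2$ also puts the two destructor nodes in one fiber, while the constructor $t_0$ is alone in its own. Since $t_2\rootstep t_1$, the map $q$ is a target map. The only edge is a $\barD$-edge from a non-target to its target, so (T1) and (T2) hold.

\smallskip\noindent\textit{Three edges.}
Liftings preserve heads, so an edge of any proof graph is a root contraction or joins two distinct nodes with the same head. On $A$ this leaves only
\[
 t_0\longleftarrow t_1\rightleftarrows t_2 .
\]
In the presence of $t_1\mapsto t_2$, the edge $t_1\mapsto t_0$ gives $t_1$ a second parent, and the edge $t_2\mapsto t_1$ closes a cycle. Hence $\rho$ is complete.
\end{proof}

\section{The obstruction and the earlier proof}

The proof in~\cite{Rahnama} begins by evaluating the fixed point, finding all nine pairs of $A^2$, and derives the fibers and the graph conditions from that value. The proof above omits this stage. It therefore remains valid when $\D$ is replaced throughout by any relation with the properties~\eqref{eq:basic}.

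For completeness, \cite{Rahnama} rules out the eight pairs outside $\rho$ in a table. It also checks that these exclusions survive in an extension $\beta$, because the set of edges permitted by~\eqref{eq:graph} depends on $E_\beta$. Head symbols, uniqueness of parents and acyclicity all appear among the reasons in that table. Here the restriction on heads is applied once, to all proof graphs together, which removes the dependence on $\beta$ and leaves two edges to exclude. The verification of the premise and of (T1) and (T2) follows Rahnama.

Figure~\ref{fig:edges} also determines all complete graphs on $A$. A proof graph other than $\rho$ avoids the thick edge, so it is contained in the chain $t_2\mapsto t_1\mapsto t_0$. By~\eqref{eq:operator}, $t_2\rootstep t_1\D t_0$ gives $t_2\D t_0$, so ${\D}=A^2$ and the chain is a universal proof graph. It is the repair given in~\cite[Section~4]{Rahnama}. There are thus exactly two complete graphs, one with one edge and one with two. This is an instance of a familiar fact. With its arrows reversed, a proof graph is a branching in the sense of Edmonds~\cite{Edmonds}, and a branching that is maximal under inclusion need not have the largest possible number of edges.

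No rewrite system gives a counterexample on fewer than three nodes. On such a carrier, a proof graph with an edge relates all nodes and is universal by~\eqref{eq:graph}. If the empty graph is complete, then no root contraction joins distinct nodes, since that contraction alone would form a proof graph. In that case $\id$ is a fixed point of~\eqref{eq:operator}, so ${\D}=\id$ and the empty graph is universal.

The faulty induction in~\cite{KS}, the results that depend on it, and the later workshop versions of that argument are discussed in~\cite[Section~3]{Rahnama}. The present note does not decide whether some universal graph always exists under the premise of Lemma~64, nor does it decide Problem~79.

\section{A stricter choice of targets}

In~\eqref{eq:example}, the target $t_2$ contracts to a node of its own fiber. Forbidding such targets does not restore the lemma. Take two unary destructors with the non-overlapping rules $d(x)\to x$ and $e(x)\to x$, and let $A$ now consist of
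\[
 s_0=c,\qquad s_1=d(s_0),\qquad s_2=e(s_1),\qquad s_3=d(s_2).
\]

\begin{proposition}
For these rules and this carrier, $\D$ is a consistency invariant, and the path $\sigma=\{s_2\mapsto s_1,\ s_1\mapsto s_3\}$ with targets $s_0,s_2,s_3$ is a complete targeted proof graph that is not universal. Every root contraction of a target leaves the fiber of that target.
\end{proposition}

\begin{proof}
The premise holds as in Theorem~\ref{thm:main}, with either $d$ or $e$ as the common head in~\eqref{eq:fork}. Every node reaches each of its subterms by root contractions, so~\eqref{eq:operator} gives ${\D}=A^2$. The fibers are then $\{s_0\}$, $\{s_2\}$ and $\{s_1,s_3\}$. The steps $s_3\rootstep s_2$ and $s_2\rootstep s_1$ show that the targets are allowed and that their contractions leave their fibers.

The first edge of $\sigma$ is a root contraction and the second lies in $\barD$, so $\sigma$ is a proof graph. The second edge takes the only non-target to its target, and the first leaves the fiber of $s_2$; this gives (T1) and (T2). The node $s_0$ is isolated, so $\sigma$ is not universal.

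Since liftings preserve heads, the available edges are the three root contractions and $s_1\rightleftarrows s_3$. Among those not in $\sigma$, the edge $s_1\mapsto s_0$ gives $s_1$ a second parent, and each of the two edges out of $s_3$ closes a cycle. Hence $\sigma$ is complete.
\end{proof}

\end{document}
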